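\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{D}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Risk}{\mathcal L}
\newcommand{\Ent}{\mathsf H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{The Memory Cost of Minimax Prediction\\ for Stationary Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen and Ma showed that the minimax order $n^{-1/2}$ for Kullback--Leibler
prediction of a stationary renewal process can be reached with $O(n^3)$
operations on $O(n^2)$ stored integers. We determine how much memory the
problem requires. Among predictors that read the data once and keep $S$
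bits, the minimax risk has order $n^{-1/2}+S^{-1}$ for all $n$ and $S$.
When $S\to\infty$ and $S=o(\sqrt n)$, it is asymptotic to
$(\pi^2/6-1)/(S\log2)$. The lower bound allows randomization, a free
clock, and a known horizon. The upper bound uses none of these, and comes
within any fixed tolerance of the constant in constant amortized time per
symbol. We also show that an explicit smoothed empirical hazard has risk
at most $(2.2+o(1))/\sqrt n$ at every horizon. It runs in linear total
time with $O(\sqrt n)$ bits, the least possible order. Only a finite mean
is assumed of the gap law.
\end{abstract}

\section{Problem and contribution}
Let $\mu$ be a law on the positive integers with finite mean $m$, and
write $R(a)=\sum_{j\ge a}\mu(j)$. Take independent gaps
$T_1,T_2,\ldots$ with law $\mu$ and an independent delay $T_0$ with
$\Pr(T_0=a)=R(a)/m$. Put $\Sigma_i=T_1+\cdots+T_i$. The binary process
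$X$ whose ones are at the times $T_0+\Sigma_i$, $i\ge0$, is stationary,
and $\R$ denotes the class of all such processes. A forecast $q_n$ of the
event $X_{n+1}=1$, made from $X_1^n$, has risk
\[
 \Risk_n(P,q)=\E_P\kl\bigl(P(X_{n+1}=1\mid X_1^n)\,\|\,q_n\bigr).
\]
Here $\kl$ is the Kullback--Leibler divergence $\KL$ between Bernoulli
laws, and $\log$ is the natural logarithm.

Han, Jiang, and Wu \cite[Theorem 4]{hjw24} proved that, for absolute
constants $c_1,c_2>0$,
\begin{equation}
 c_1n^{-1/2}\le\inf_q\sup_{P\in\R}\Risk_n(P,q)\le c_2n^{-1/2}.
 \label{eq:hjw}
\end{equation}
Chen and Ma \cite{cm26} attained this order in polynomial time. Their risk
bound is $(\pi\sqrt{2/3}+o(1))/\sqrt n$, where $\pi\sqrt{2/3}=2.565\ldots$.
Their algorithm works at a fixed horizon. For one forecast it performs
$O(n^3)$ operations and stores $O(n^2)$ integers with up to order $n$ bits
each. They leave efficient horizon-free updating open.

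We ask what risk is attainable with a given amount of memory. An
\emph{$S$-bit predictor} has states $W_t\in\{0,1\}^S$, with $W_0$ fixed,
and operates by
\[
 W_t=f_t(W_{t-1},X_t,\omega)\quad(1\le t\le n),\qquad q_n=f(W_n,\omega).
\]
The maps are arbitrary and may depend on $n$. The seed $\omega$ is
independent of $X$, is not charged to the memory, and is averaged over in
the risk. Let $\Risk^*(n,S)$ be the infimum of $\sup_{P\in\R}\Risk_n(P,q)$
over these predictors. We call a predictor an \emph{automaton} if its maps
depend on none of $t,n,\omega$. The memory bounds for our algorithms
include their scratch space. An \emph{operation} is an arithmetic step or
memory access on a word whose length is logarithmic in the memory size.

\begin{theorem}\label{thm:main}
Let $\gamma=\pi^2/6-1$.
\begin{enumerate}
\item[(a)] Up to absolute constant factors, for all $n,S\ge1$,
\[
 \Risk^*(n,S)\asymp\frac1{\sqrt n}+\frac1S .
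\]
\item[(b)] For every $\delta>0$ there are $S_\delta$ and $C_\delta$ such
that, for all $S\ge S_\delta$ and all $n\ge1$,
\[
 \frac{\gamma-\delta}{S\log2}\le\Risk^*(n,S)
 \le\frac{\gamma+\delta}{S\log2}+\frac{C_\delta}{\sqrt n}.
\]
For given $\delta$ and $S$, a single automaton attains the upper bound for
every $n$, using $O_\delta(1)$ amortized operations per symbol.
\item[(c)] The deterministic rational rule \eqref{eq:rule} below satisfies,
for every $n\ge1$,
\[
 \sup_{P\in\R}\Risk_n(P,q)\le\sqrt{\frac{24}{5n}}
      +O\left(\frac{\log^2(n+1)}n\right).
\]
It needs no horizon, and produces its first $n$ forecasts with $O(n)$
operations in total and $O(\sqrt n)$ bits.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the main contribution. By (b),
\[
 S\,\Risk^*(n,S)\longrightarrow\frac{\pi^2/6-1}{\log2}=0.9304\ldots
 \qquad\text{as } S\to\infty,\ S=o(\sqrt n).
\]
Thus, given enough data, worst-case risk $r$ costs $(0.9304\ldots+o(1))/r$
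bits as $r\to0$. By (a), order $\sqrt n$ bits are necessary and sufficient
for the rate \eqref{eq:hjw}. Part (c) reaches that rate with the optimal
order of memory. Since $\sqrt{24/5}=2.190\ldots$, it improves the time,
the memory, and the leading term of the risk bound in \cite{cm26}. It also
serves as the start-up phase of the automaton in (b). The statistical
lower bound in \eqref{eq:hjw} is the only earlier result on renewal
prediction that our proofs use.

\section{Classical renewal and coding facts}
\subsection{Ages and hazards}
If $X_1^n$ contains a one, its \emph{age} is
$A_n=n+1-\max\{i\le n:X_i=1\}$. A word with first one at $s$, completed
gaps $j_1,\ldots,j_k$, and age $a$ has probability
\begin{equation}
 \frac{R(s)}m\,\mu(j_1)\cdots\mu(j_k)\,R(a).          \label{eq:word}
\end{equation}
We use three standard consequences, valid for $1\le a\le n$. Ages with
$R(a)=0$ never occur and are ignored.
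\begin{enumerate}
\item[(F1)] $\Pr(A_n=a)=R(a)/m\le1/a$. On this event the true probability
of a one next is the hazard $h_a=\mu(a)/R(a)$.
\item[(F2)] Given $A_n=a$, the ones occupy the positive positions among
$n+1-a-(G_1+\cdots+G_i)$, $i\ge0$, where $G_1,G_2,\ldots$ are independent
with law $\mu$.
\item[(F3)] Given the age and the multiset of completed gaps, the order of
these gaps is uniformly random.
\end{enumerate}

For an integer interval $I=[u,v)$, let $p^I$ be the law of a gap
conditioned to be at least $u$, with all values from $v$ onward merged into
one letter $*$. A law $\hat p$ on $I\cup\{*\}$ is specified by its hazards
$\hat h_a=\hat p(a)/\hat p([a,v)\cup\{*\})$. The chain rule for divergence
reads
\begin{equation}
 \sum_{a\in I}R(a)\kl(h_a\|\hat h_a)=R(u)\,\KL(p^I\|\hat p).
 \label{eq:chain}
\end{equation}
For very large ages, and for the history $0^n$, it will be enough to use
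\begin{equation}
 \kl(h\|q)\le h\log(1/q)+2q\qquad(0<q\le1/2).          \label{eq:crude}
\end{equation}

\begin{lemma}[Classical add-one bound]\label{lem:laplace}
Take $k\ge0$ independent samples from a law $p$ on $r+1$ letters, with
counts $c_j$, and put $\hat p_j=(c_j+1)/(k+r+1)$. Then
\[
 \E\KL(p\|\hat p)\le\log\Bigl(1+\frac r{k+1}\Bigr),\qquad
 \E\bigl[\KL(p\|\hat p)^2\bigr]\le1+\frac r{k+1}.
\]
\end{lemma}
\begin{proof}
A binomial variable $Z$ with parameters $k,w$ satisfies
\begin{equation}
 w\,\E\frac1{Z+1}=\frac{1-(1-w)^{k+1}}{k+1}\le\frac1{k+1}.
 \label{eq:binomial}
\end{equation}
Hence $Q=\sum_jp_j^2/\hat p_j$ has mean at most $1+r/(k+1)$. Jensen's
inequality gives $0\le\KL(p\|\hat p)\le\log Q\le\sqrt Q$, and both bounds
follow.
\end{proof}

\subsection{The tilted Stirling ratio}
For $s>0$ define, with $0^0=1$,
\begin{equation}
 g(s)=\log\sum_{k\ge0}\frac{k^ke^{-(1+s)k}}{k!},\qquad
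 \pi_s(k)=\frac{k^ke^{-(1+s)k-g(s)}}{k!}.              \label{eq:g}
\end{equation}
The law $\pi_s$ is the tilted Stirling ratio distribution of Yang and
Barron \cite{yb14}, and the same series underlies \cite{fs02}. Let
$\tau\in(0,1)$ solve $s=\tau-1-\log\tau$. The tree-function identity
$\sum_kk^k(\tau e^{-\tau})^k/k!=1/(1-\tau)$ gives $g(s)=-\log(1-\tau)$.
So $g$ is positive and decreasing, and
\begin{equation}
 \int_0^\infty g(s)\,ds
 =\int_0^1\Bigl(\frac1\tau-1\Bigr)\log\frac1{1-\tau}\,d\tau=\gamma.
 \label{eq:integral}
\end{equation}
The mean of $\pi_s$ is $-g'(s)=\tau/(1-\tau)^2$. From $\tau\ge e^{-1-s}$
and $-\log\tau\le(\tau^{-1}-\tau)/2$ we get
\begin{equation}
 e^{-1-s}\le\sum_kk\,\pi_s(k)\le\frac1{2s}.            \label{eq:mean}
\end{equation}

\section{Streaming predictors}
We first define the rule of Theorem~\ref{thm:main}(c), whose memory grows
with $n$. We then build the automaton. Its design is based on one
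allocation: near gap length $j$, spend $g(\theta j)$ nats of memory per
length and accept divergence $\theta j$ per gap. The memory then adds up
to about $\gamma/\theta$ nats. The loss is about $\theta m$ per gap, or
$\theta$ per symbol, for every $\mu$. The work lies in learning such a
table with negligible extra memory, and in controlling its loss at a fixed
time without any mixing assumption.

\subsection{A smoothed empirical hazard}
Put $\alpha=3/5$. At age $a$, let $N$ be the number of completed gaps of
length at least $a$, and $c$ the number of length exactly $a$. The
\emph{hazard rule} forecasts
\begin{equation}
 q=\frac{z(c+\alpha)}{z(c+\alpha)+N-c+\alpha},\qquad
 z=\frac{N+\alpha}{N+\alpha+\alpha a}.                 \label{eq:rule}
\end{equation}
On the history $0^n$ it forecasts $1/(n+2)$. The factor $z$ lowers the
odds of a renewal at an age $a$ that has been visited fewer than about $a$
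times.

\subsection{Quantizing one block of gap lengths}
The automaton uses the following random-coding lemma as a subroutine.
\begin{lemma}[Block quantizer]\label{lem:quantizer}
Fix $s,\zeta>0$. For every sufficiently large integer $B$ there are a set
$\mathcal C_s$ of at most $e^{B(g(s)+\zeta)}$ positive rational laws on
$B$ letters, and a map $\Phi_s$ from strings of $B^2$ letters to
$\mathcal C_s$, with the following property. For every law $p$ on these
letters, a string $\xi$ of $B^2$ independent samples from $p$ satisfies
\[
 \E\KL\bigl(p\,\|\,\Phi_s(\xi)\bigr)\le s+\zeta.
\]
\end{lemma}
\begin{proof}
Let $\kappa(x)=x\log x-(1+s)x$ for $x\ge0$. Differentiating twice shows
that $\kappa$ differs by a multiple of $x$ from
$\int_0^\infty(e^{-xv}-1+xv\ind_{\{v\le1\}})v^{-2}\,dv$. By the
L\'evy--Khintchine formula, $\kappa$ is the cumulant generating function
on $[0,\infty)$ of a stable law of index one with no positive jumps.
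Exponentiating such a variable gives a law $\Lambda$ on $(0,\infty)$ with
$\int y^x\Lambda(dy)=e^{\kappa(x)}$ for all $x\ge0$. Expanding $e^y$ in
powers gives $\int e^y\Lambda(dy)=e^{g(s)}$. We therefore have probability
laws
\[
 \nu(dy)=e^{y-g(s)}\Lambda(dy),\qquad
 \Lambda_x(dy)=y^xe^{-\kappa(x)}\Lambda(dy).
\]
Under $\Lambda_x$ with $x>0$, the variable $\log y$ has mean
$\kappa'(x)=\log x-s$ and variance $1/x$. For $x\ge0$ the mean of $y$ is
$\psi(x)=e^{\kappa(x+1)-\kappa(x)}$. This function is continuous and
increasing, with $\psi(0)=e^{-1-s}$, and the mean value theorem gives
$e^{-s}x\le\psi(x)\le e^{-s}(x+1)$. The variance of $y$ is thus
$\psi(x)(\psi(x+1)-\psi(x))\le2\psi(x)$.

Fix $p$. By continuity some $\rho$ solves $\sum_j\psi(\rho p_j)=\rho$, and
\[
 Be^{-1-s}\le\rho\le B/(e^s-1).
\]
Put $x_j=\rho p_j$ and
\[
 U=\sum_jx_j\log(x_j/y_j)-s\rho,\qquad V=\sum_jy_j-\rho .
\]
Under $\bigotimes_j\Lambda_{x_j}$ both variables are centered, with
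variances at most $\rho$ and $2\rho$. By Chebyshev's inequality the event
$|U|,|V|\le3\sqrt\rho$ has probability at least $2/3$. On this event the
normalized vector $\bar y=y/\sum_jy_j$ satisfies
\[
 \KL(p\|\bar y)=s+U/\rho+\log(1+V/\rho)\le s+6/\sqrt\rho .
\]
The density of $\nu^{\otimes B}$ with respect to
$\bigotimes_j\Lambda_{x_j}$ is $e^{U+V-Bg(s)}$. Hence a draw from
$\nu^{\otimes B}$ has $\KL(p\|\bar y)\le s+O_s(B^{-1/2})$ with probability
at least $e^{-Bg(s)-O_s(\sqrt B)}$, uniformly in $p$.

Draw $\lfloor e^{B(g(s)+\zeta)}\rfloor$ independent codewords $\bar y$ in
this way. A given $p$ is missed by all of them with probability at most
$\exp(-e^{\zeta B-O_s(\sqrt B)})$. There are at most $(B^2+1)^B$ empirical
laws of $B^2$ samples, so for large $B$ some codebook serves them all. Mix
each codeword with the uniform law, giving the latter weight $1/B$. This
raises each divergence by at most $2/B$ and makes every entry at least
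$B^{-2}$.

Let $v=\Phi_s(\xi)$ be a codeword serving the empirical law $\tilde p$ of
$\xi$. With $\Ent$ denoting entropy,
\[
 \KL(p\|v)-\KL(\tilde p\|v)
 =\Ent(\tilde p)-\Ent(p)+\sum_j(p_j-\tilde p_j)\log(1/v_j).
\]
Concavity gives $\E\Ent(\tilde p)\le\Ent(p)$, and
$\E\|p-\tilde p\|_1\le\sum_j\sqrt{p_j}/B\le B^{-1/2}$. Thus
$\E\KL(p\|v)\le s+O_s(B^{-1/2}\log B)$. A sufficiently small perturbation
makes the finitely many codewords rational.
\end{proof}

\subsection{Learning a table in fixed memory}\label{sec:automaton}
Fix $0<\eps\le1/2$ and put $\zeta=\eps^6$. Choose a power of two
$B\ge\zeta^{-2}$ for which Lemma~\ref{lem:quantizer} holds whenever $s$ is
a multiple of $\zeta$ in $(0,2\eps^{-5}+1]$. In particular
$(1+\log B)/B\le B^{-1/2}\le\zeta$. The number $B$ and the finitely many
codebooks depend only on $\eps$. The remaining parameter $\theta>0$ is
always taken sufficiently small in terms of $\eps$.

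Let $\bar d$ be the least power of two with $\bar d\ge\theta^{-2}$. Divide
the ages below $\bar d$ into \emph{ranges} $I_d=[d,2d)$, where
$d=1,2,4,\ldots,\bar d/2$. Each completed gap of length at least $d$
supplies one \emph{sample} to $I_d$: its length if that lies in $I_d$, and
$*$ otherwise. If $R(d)>0$, the successive samples are independent with
law $p^{I_d}$. Call a range \emph{central} if
$\eps^3\le\theta d\le\eps^{-5}$, and \emph{outer} otherwise. Set
\[
 k_d=\begin{cases}
 d/B,&I_d\text{ central},\\
 \lfloor d/(e^{\eps\theta d}-1)\rfloor,&I_d\text{ outer}.
 \end{cases}
\]
Every range keeps the histogram of its first $k_d$ samples. The add-one
estimate from the complete histogram is its \emph{rough table}.

For small $\theta$, every central $d$ is divisible by $B^3$. Cut each
central range into \emph{blocks} of $B$ consecutive lengths. The block
starting at $j$ is assigned the radius
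$s(j)=\zeta\lceil\theta j/\zeta\rceil$, so that
$\theta j\le s(j)\le\theta j+\zeta$.

\paragraph{Algorithm 1: train a central range $I_d$.}
Steps 1 and 2 both start at the first sample.
\begin{enumerate}
\item For each of the first $d$ samples, record in a histogram only its
block, or the letter $*$. Let $\hat w$ be the resulting add-one estimate
on $d/B+1$ letters.
\item Split the blocks into $B^2$ equal groups. Split the first $dB^4$
samples into $B^2$ consecutive rounds of $dB^2$ samples. During round $i$,
each block of group $i$ buffers the first $B^2$ samples of that round that
fall in it.
\item At the end of the round, each block $\beta$ of the group receives a
law $v_\beta$. If $\beta$ starts at $j$ and its buffer $\xi$ is full, store
the index of $v_\beta=\Phi_{s(j)}(\xi)$. Otherwise store a flag meaning
that $v_\beta$ is uniform. Reuse the buffers for the next group.
\item After the last round, define the \emph{fine table} by
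$\hat p(*)=\hat w(*)$ and $\hat p(a)=\hat w(\beta)v_\beta(a)$ for
$a\in\beta$. It is never changed again.
\end{enumerate}

\paragraph{Algorithm 2: forecast.}
Keep a flag for whether a one has appeared, and a counter of the current
run that saturates at $\bar d$. On $0^n$ forecast $1/\min(n+2,\bar d)$. At
ages $a\ge\bar d$ forecast $1/\bar d$. At an age $a\in I_d$, act according
to the number of samples that this range has received.
\begin{enumerate}
\item \emph{Start-up phase.} With fewer than $k_d$ samples, use
\eqref{eq:rule}. The histogram still accounts for every completed gap of
length at least $d$, so it gives the exact values of $N$ and $c$.
\item \emph{Rough phase.} From $k_d$ samples on, use the hazard of the
rough table. An outer range stays in this phase forever.
\item \emph{Fine phase.} Once a central range has $dB^4$ samples, use the
hazard of its fine table instead.
\end{enumerate}
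Each sample counter stops at its last threshold. Algorithms 1 and 2
therefore define an automaton, which we call $\mathcal A_{\eps,\theta}$.

\subsection{Bit complexity}
\begin{proposition}\label{prop:bits}
The hazard rule processes $n$ symbols with $O(n)$ operations and
$O(\sqrt n)$ bits. The automaton $\mathcal A_{\eps,\theta}$ uses
$O_\eps(1)$ amortized operations per symbol and at most
$(\gamma/\log2+C_0\eps)/\theta$ bits, where $C_0$ is absolute.
\end{proposition}
\begin{proof}
\emph{Histograms.} Suppose that the distinct values are
$j_1<\cdots<j_r$, with multiplicities $c_1,\ldots,c_r$. Put $j_0=0$ and
$\Delta_i=j_i-j_{i-1}$. Store the pairs $(\Delta_i,c_i)$ in a
self-delimiting integer code \cite{elias75}. This takes
$O(r+\log\prod_i\Delta_ic_i)$ bits.

For at most $k$ samples on $l$ letters, the arithmetic--geometric mean
inequality gives $\prod_i\Delta_ic_i\le(kl/r^2)^r$. Since
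$r\log(e^2x/r^2)\le2\sqrt x$, the length is $O(\sqrt{kl})$. For gaps of
total length at most $n$, we have $\sum_iic_i\le n$ and
$\sum_i(r-i+1)\Delta_i\le n$. Each of $\prod_ic_i$ and $\prod_i\Delta_i$
is then at most $(n/r)^r/r!\le(en/r^2)^r$, and the length is $O(\sqrt n)$.

Keep the pairs on two stacks, split at the current age, together with the
total count, the value of $N$, and the last value passed. When the age
increases, at most one pair changes stacks and $N$ decreases by $c$. When
a gap of length $a$ ends, at most two pairs at the split are edited, and at
most $a$ pairs are moved back. A gap of length $a$ thus costs $O(a)$
operations. This proves the first claim.

\emph{Memory of the automaton.} Give each data structure a fixed region of
its worst-case size. With $x=\theta d$, an outer histogram takes a number
of bits of order
\[
 \sqrt{k_dd}\le\frac1\theta\,\frac x{\sqrt{e^{\eps x}-1}}
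 \le\frac1\theta\min\left\{\sqrt{\frac x\eps},\sqrt{\frac6{\eps^3x}}\right\}.
\]
The geometric sums over $x<\eps^3$ and $x>\eps^{-5}$ are $O(\eps/\theta)$.

In a central range the two histograms take $O(d/\sqrt B)$ bits. There are
$d/B^3$ buffers of $O(B^2\log B)$ bits each, which is again $O(d/\sqrt B)$.
The index and flag of the block starting at $j$ take at most
$B(g(\theta j)+\zeta)/\log2+2$ bits. The central values of $d$ sum to at
most $2\eps^{-5}/\theta$. So all these costs, except for the terms
$Bg(\theta j)/\log2$, total $O(\zeta\eps^{-5}/\theta)=O(\eps/\theta)$. For
the remaining terms, monotonicity of $g$ and \eqref{eq:integral} give
\[
 \sum_{\text{blocks}}Bg(\theta j)
 \le\sum_{\text{blocks}}\int_{j-B}^jg(\theta u)\,du\le\frac\gamma\theta.
\]
Counters, thresholds, pointers, codebooks, and scratch registers take
$O_\eps(\log^2(1/\theta))$ bits, which is at most $\eps/\theta$ for small
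$\theta$.

\emph{Time of the automaton.} Each forecast is computed from the counts at
the split of one histogram and from at most one codeword. A gap of length
$T$ involves only the ranges with $d\le T$. Scanning and updating such a
range, including step 3 of Algorithm 1, costs $O_\eps(d)$ operations.
These costs sum to $O_\eps(T)$.
\end{proof}

\section{Risk of the predictors}
\subsection{The hazard rule}
The counts $N$ and $c$ are not binomial, because the number of completed
gaps depends on their lengths. The next lemma supplies substitutes for the
binomial identities. Write $H_j=\sum_{i=1}^j1/i$.

\begin{lemma}[Counts in a fixed window]\label{lem:counts}
Condition on $A_n=a$, and put $h=h_a$. Then
\begin{equation}
 \E[H_N-H_c]\le\log\frac1h,\qquad \E[H_N-H_{N-c}]\le\log\frac1{1-h}.
 \label{eq:harmonic}
\end{equation}
For every nonincreasing function $\phi\ge0$,
\begin{equation}
 h\,\E[\phi(N+1);N\ge1]\le\E\Bigl[\frac cN\phi(N);N\ge1\Bigr]
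 \le h\,\E\phi(N).                                     \label{eq:ratio}
\end{equation}
\end{lemma}
\begin{proof}
Use the sequence $(G_i)$ of (F2), and put $t=n-a$. The completed gaps are
those with $G_1+\cdots+G_i\le t$. Call a gap long if it is at least $a$.
The long gaps of the infinite sequence are independent, and each equals
$a$ with probability $h$.

With falling factorials,
\[
 H_N-H_c=\sum_{i=1}^N\frac1i\,\frac{(N-c)_i}{(N)_i}.
\]
Indeed, this holds for $c=0$. Passing from $c-1$ to $c$ lowers the right
side by $\sum_i(N-c)_{i-1}/(N)_i$. That sum is $1/c$, since
$c(N-c)_{i-1}/(N)_i$ is the probability that the first of $c$ marked items
has position $i$ in a random ordering of $N$ items. By (F3),
\[
 \E[H_N-H_c]
 =\sum_{i\ge1}\frac1i\Pr(N\ge i,\text{ the first $i$ long gaps exceed }a)
 \le\sum_{i\ge1}\frac{(1-h)^i}i=\log\frac1h .
\]
Exchanging the two kinds of long gap gives the other half of
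\eqref{eq:harmonic}.

Let $G$ be the first long gap and $V$ the total length of the gaps before
it. Let $N'(s)$ count the long gaps completed within time $s$ by the gaps
after $G$, with $N'(s)=0$ for $s<0$. Then $V,G,N'$ are independent, and
$N=\ind_{\{V+G\le t\}}(1+N'(t-V-G))$. By (F3), the middle term of
\eqref{eq:ratio} equals
\[
 \E[\phi(N);N\ge1,G=a]=h\,\E\bigl[\phi(1+N'(t-V-a));V+a\le t\bigr].
\]
The upper bound follows from $1+N'(t-V-a)\ge N$. For the lower bound,
decompose $N'$ at its own first long gap $G'$, and let $N''$ be the
counting function after $G'$. Then $1+N'(t-V-a)\le2+N''(t-V-G')$, and
$V+G'\le t$ implies $V+a\le t$. Since $(V,G',N'')$ has the law of
$(V,G,N')$, the lower bound follows.
\end{proof}

\begin{proposition}\label{prop:rule}
The hazard rule satisfies the risk bound of Theorem~\ref{thm:main}(c).
\end{proposition}
\begin{proof}
\emph{A bound that decreases with the data.} Condition on $A_n=a$ and put
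$h=h_a$. For $0<x\le1$,
\[
 (e^x-1)\Bigl(\frac1x-\frac25\Bigr)
 \ge\Bigl(1+\frac x2+\frac{x^2}6\Bigr)\Bigl(1-\frac{2x}5\Bigr)\ge1 .
\]
Taking $x=1/j$ shows that $H_j-\log(j+\alpha)$ is nondecreasing in
$j\ge0$. Hence $\log\frac{N+\alpha}{i+\alpha}\le H_N-H_i$ for $i\le N$.
Put $\phi(N)=1-z=\alpha a/(N+\alpha+\alpha a)$, and write
\eqref{eq:rule} as
\[
 q=\frac zZ\,\frac{c+\alpha}{N+\alpha},\qquad
 1-q=\frac1Z\,\frac{N-c+\alpha}{N+\alpha},\qquad
 Z=1+\frac\alpha{N+\alpha+\alpha a}-\frac{c\,\phi(N)}{N+\alpha}.
\]
Now \eqref{eq:harmonic} and $\log Z\le Z-1$ give
\[
 \E\kl(h\|q)\le\E\bigl[h\log(1/z)+Z-1\bigr].
\]
For $N\ge1$ we have
$\frac{c\phi(N)}{N+\alpha}\ge\frac cN\bigl(\phi(N)-\frac1{N+1}\bigr)$.
For all $N\ge0$ we have
$\phi(N+1)\ind_{\{N\ge1\}}\ge\phi(N)-\frac1{N+1}$. Apply the lower bound
in \eqref{eq:ratio} to $\phi$ and the upper bound to $1/(N+1)$. This gives
\[
 \E\frac{c\,\phi(N)}{N+\alpha}\ge h\,\E\Bigl[\phi(N)-\frac2{N+1}\Bigr].
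\]
Let $\chi(x)=\log(1+x)-x/(1+x)$, so that $0\le x\chi'(x)\le1$. Then
\[
 \log\frac1z-\phi(N)=\chi\Bigl(\frac{\alpha a}{N+\alpha}\Bigr)
 \le\chi\Bigl(\frac{\alpha a}{N+1}\Bigr)+\frac1{N+1}.
\]
With $F(a,r)=\chi(\alpha a/r)+3/r$, we have shown that
\begin{equation}
 \E\kl(h\|q)\le
 \E\Bigl[hF(a,N+1)+\frac\alpha{N+\alpha+\alpha a}\Bigr].
 \label{eq:monotone}
\end{equation}
The expression inside the last expectation decreases in $N$.

\emph{From one time to a time average.} Let $N_t$ be the value of $N$
after $t$ symbols. Put $U_t=0$ if $X_1^t=0^t$, and otherwise
\[
 U_t=X_{t+1}F(A_t,N_t+1)+\frac\alpha{N_t+\alpha+\alpha A_t}.
\]
By \eqref{eq:monotone}, nonzero histories contribute at most $\E U_n$ to
the risk. Since $\Pr(T_0=n+1)\le1/(n+1)$, the history $0^n$ contributes at
most $(\log(n+2)+2)/(n+1)$ by \eqref{eq:crude}.

Fix $1\le t\le n$ and recompute $U_n$ after deleting the first $n-t$
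symbols. By stationarity the result has the law of $U_t$. If $A_n\le t$,
the deletion preserves the age and does not increase $N$, so the result is
at least $U_n$. Also
$\Pr(X_{n+1}=1,\ t<A_n\le n)\le R(t+1)/m\le1/(t+1)$. Therefore
$\E U_n\le\E U_t+(\log(n+1)+4)/(t+1)$, and
\begin{equation}
 n\,\E U_n\le\E\sum_{t=1}^nU_t+O(\log^2(n+1)).         \label{eq:average}
\end{equation}

\emph{The cumulative bound.} If $v_i\ge0$ and $\sum_iv_i\le V$, then
\begin{equation}
 \sum_{i\ge1}\log(1+v_i/i)\le\sqrt{2V}.                \label{eq:water}
\end{equation}
To see this, let $b(x)=x-1-\log x$ on $(0,1]$ and $b(x)=0$ for $x>1$. This
function is nonincreasing and has integral $1/2$. For $y>0$, maximizing
over $v\ge0$ gives $\log(1+v/i)\le v/y+b(i/y)$. The sum is thus at most
$V/y+y/2$, and we take $y=\sqrt{2V}$.

Let $v_a$ be the number of times $t\le n$ with $A_t=a$. At these times
$N_t$ takes the values $0,1,\ldots,v_a-1$. Since $\alpha\ge1/2$ and
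$1/x$ is convex, the second terms of the $U_t$ sum to at most
\[
 \sum_a\int_0^{v_a}\frac{\alpha\,dx}{x+\alpha a}
 =\alpha\sum_a\log\Bigl(1+\frac{v_a/\alpha}a\Bigr)\le\sqrt{2\alpha n}.
\]
The nonzero first terms correspond to the gaps completed in $X_1^{n+1}$.
Sort these as $\lambda_1\ge\lambda_2\ge\cdots$, breaking ties at random,
and condition on the sorted values. Their sum is at most $n$. When gap
$\lambda_i$ ends, $N_t+1$ is at least its chronological rank among
$\lambda_1,\ldots,\lambda_i$. By (F3) this rank is uniform on
$\{1,\ldots,i\}$. The expected term for this gap is therefore at most
\[
 \frac1i\sum_{r=1}^iF(\lambda_i,r)
 \le\frac1i\int_0^i\chi(\alpha\lambda_i/x)\,dx+\frac{3H_i}i
 =\log\Bigl(1+\frac{\alpha\lambda_i}i\Bigr)+\frac{3H_i}i .
\]
By \eqref{eq:water} these bounds sum to at most
$\sqrt{2\alpha n}+3H_n^2$. Substitute both sums into \eqref{eq:average},
and note that $2\sqrt{2\alpha}=\sqrt{24/5}$.
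\end{proof}

\subsection{Frozen tables}
In a periodic or slowly mixing process, a table learned from early data
may be correlated with the age at time $n$. A small loss on average over
ages would then not be enough. Our tables avoid this difficulty because
they are frozen at stopping times of the gap sequence and never use $T_0$.

Let $\mathcal F_i$ be generated by $T_1,\ldots,T_i$.
\begin{lemma}[Risk of a frozen table]\label{lem:frozen}
Let $\sigma\le\sigma'\le\infty$ be stopping times for $(\mathcal F_i)$,
with $\sigma$ almost surely finite, and put $\Sigma_\infty=\infty$. Let
$\hat p$ be a positive $\mathcal F_\sigma$-measurable law on
$I_d\cup\{*\}$. Suppose its hazards are used whenever the age is in $I_d$
and the number of completed gaps is in $[\sigma,\sigma')$. This event
contributes at most
\[
 \frac{R(d)}m\,\E\bigl[\KL(p^{I_d}\|\hat p);\
        \Sigma_\sigma\le n,\ \Sigma_{\sigma'}>n-2d\bigr]
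\]
to the risk at time $n$.
\end{lemma}
\begin{proof}
At time $n$ the age is $a$, with exactly $i$ gaps completed, precisely
when $T_0=n+1-a-\Sigma_i$ and $T_{i+1}\ge a$. Given $\mathcal F_i$, this
has probability
\[
 \ind_{\{\Sigma_i\le n-a\}}\frac{R(n+1-a-\Sigma_i)}m\,R(a)
 =\frac{R(a)}m\Pr(\Sigma_i\le n-a<\Sigma_{i+1}\mid\mathcal F_i).
\]
Multiply by the $\mathcal F_i$-measurable variable
$\ind_{\{\sigma\le i<\sigma'\}}\kl(h_a\|\hat h_a)$, take expectations,
and sum over $i$ and $a$. The contribution is exactly
\[
 \sum_{a\in I_d}\frac{R(a)}m\,
 \E\bigl[\kl(h_a\|\hat h_a);\ \Sigma_\sigma\le n-a<\Sigma_{\sigma'}\bigr].
\]
Enlarge each event to the one in the statement and apply \eqref{eq:chain}.
\end{proof}

\begin{proposition}\label{prop:automaton}
For all sufficiently small $\theta$, all $n\ge1$, and all $P\in\R$, the
risk of $\mathcal A_{\eps,\theta}$ is at most
$(1+7\eps)\theta+C_\eps/\sqrt n$, where $C_\eps$ depends only on $\eps$.
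\end{proposition}
\begin{proof}
We bound the contribution of each case in Algorithm 2, ignoring ranges
with $R(d)=0$.

\emph{Zero history and large ages.} By \eqref{eq:crude} and (F1), these
contribute at most
\[
 \frac{\log(n+2)+2}{n+1}+\frac{\log\bar d+4}{\bar d}
 \le O(n^{-1/2})+\eps\theta .
\]

\emph{Start-up phases.} Here the automaton agrees with the hazard rule.
Losses are nonnegative, so by Proposition~\ref{prop:rule} all these phases
together contribute $O(n^{-1/2})$.

\emph{Rough phase of an outer range.} Apply Lemma~\ref{lem:frozen} with
$\sigma'=\infty$ and with $\sigma$ the index of the gap supplying sample
$k_d$, or $\sigma=0$ if $k_d=0$. By Lemma~\ref{lem:laplace} and the choice
of $k_d$, the contribution is at most
\begin{equation}
 \frac{R(d)}m\log\Bigl(1+\frac d{k_d+1}\Bigr)\le\eps\theta\,\frac{dR(d)}m.
 \label{eq:outer}
\end{equation}

\emph{Rough phase of a central range.} Let $\sigma$ and $\sigma'$ index
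the gaps supplying samples $k_d$ and $dB^4$. Since
$\Sigma_\sigma\ge k_dd\ge4d$, the event in Lemma~\ref{lem:frozen} forces
$n\ge4d$, and hence $\Sigma_{\sigma'}>n/2$. Wald's identity gives
$\E\Sigma_{\sigma'}=mdB^4/R(d)$. Lemma~\ref{lem:laplace} bounds the second
moment of the divergence by $1+B$. By the Cauchy--Schwarz and Markov
inequalities, and $dR(d)\le m$, the contribution is at most
\[
 \frac{R(d)}m\sqrt{(1+B)\frac{2mdB^4}{nR(d)}}
 \le\sqrt{\frac{2(1+B)B^4}n}.
\]
There are at most $1+8\log_2(1/\eps)$ central ranges, so these phases
contribute $O_\eps(n^{-1/2})$.

\emph{Fine phase.} Put $p=p^{I_d}$. Let $w$ be the law it induces on the
blocks and $*$, and $p_\beta$ its conditional law in block $\beta$. Then
\[
 \KL(p\|\hat p)=\KL(w\|\hat w)+\sum_\beta w(\beta)\KL(p_\beta\|v_\beta).
\]
By Lemma~\ref{lem:laplace} the first term has mean at most $1/B$. The
number $Z_\beta$ of samples falling in $\beta$ during its round is binomial
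with parameters $dB^2,w(\beta)$. By \eqref{eq:binomial},
\[
 w(\beta)\Pr(Z_\beta<B^2)\le w(\beta)\,\E\frac{B^2}{Z_\beta+1}\le\frac1d.
\]
A block with an unfilled buffer has divergence at most $\log B$, so such
blocks contribute at most $(\log B)/B$ in expectation. Given that a buffer
is full, its entries are independent with law $p_\beta$. If the block
starts at $j$, Lemma~\ref{lem:quantizer} then bounds its expected
divergence by $s(j)+\zeta\le\theta j+2\zeta$. Hence
\[
 \E\KL(p\|\hat p)\le\theta\sum_{a\in I_d}a\,p(a)+3\zeta .
\]
In a central range $\zeta\le\eps\theta d$. Apply Lemma~\ref{lem:frozen}
from the end of training onward. The fine phase contributes at most
\begin{equation}
 \frac\theta m\sum_{a\in I_d}a\mu(a)+3\eps\theta\,\frac{dR(d)}m.
 \label{eq:fine}
\end{equation}

Finally, summing over powers of two,
$\sum_ddR(d)=\E\sum_{d\le T_1}d\le2m$. The terms \eqref{eq:outer} and
\eqref{eq:fine} therefore total at most $(1+6\eps)\theta$.
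\end{proof}

\section{Failure of predictors with less memory}
A predictor that knows the horizon needs only one hazard at time $n$. Its
final state may therefore say very little about $\mu$. An earlier state may
also be tailored to the age that will occur at time $n$. We exclude this
by inserting rare gaps of uniformly distributed length. The state at the
start of the last such gap must serve all final ages at once.

\begin{lemma}[Extracting a gap law]\label{lem:extract}
Fix an $S$-bit predictor and its seed, and integers $1\le J\le n$ and
$L>J$. There is a decoder with the following property. Let $\mu$ be
supported on $[1,J+L]$, with mass $\eta/L>0$ at each integer in $(J,J+L]$.
Then there is a random message
\[
 M=(W,U,G_1,\ldots,G_{r-1}),\qquad
 W\in\{0,1\}^S,\quad 2J<U\le J+L,\quad 1\le G_i\le J,
\]
with $\E r=1/\eta$, which the decoder maps to a law $\hat p$ on
$\{1,\ldots,J,*\}$ satisfying
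\[
 m\,\Risk_n(P,q)\ge(1-J/L)\,\E\KL(p^{[1,J+1)}\|\hat p).
\]
The decoder does not depend on $\mu$.
\end{lemma}
\begin{proof}
Draw $G_1,G_2,\ldots$ independently from $\mu$, and let $r$ be the first
index with $G_r>J$. Then $\E r=1/\eta$. The gap $G_r$ is uniform on
$(J,J+L]$ and independent of $r$ and the other gaps. Independently draw
$U$ uniformly from the $L-J$ integers in $(2J,J+L]$. For each $a\le J$,
let $x^{(a)}$ be the word of length $n$ built as in (F2) from the age $a$
and the backward gaps
\[
 G_1,\ldots,G_{r-1},\ U-a,\ G_{r+1},G_{r+2},\ldots .
\]
The variable $U-a$ is uniform on $L-J$ of the $L$ possible values of
$G_r$. So the law of $X_1^n$ given $A_n=a$ is at least $1-J/L$ times the
law of $x^{(a)}$. Let $\hat h_a$ be the forecast on $x^{(a)}$, and
$\hat p$ the law with these hazards. By (F1) and \eqref{eq:chain},
\[
 \Risk_n(P,q)\ge\Bigl(1-\frac JL\Bigr)\sum_{a\le J}\frac{R(a)}m
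       \E\kl(h_a\|\hat h_a)
 =\frac{1-J/L}m\,\E\KL(p^{[1,J+1)}\|\hat p).
\]

The modified gap begins at time $t=n+1-U-G_1-\cdots-G_{r-1}$, which does
not depend on $a$. All the words $x^{(a)}$ agree through time
$\max(t,0)$. Let $W$ be their common state at that time. From $M$ and $a$
the decoder finds $t$ and all later symbols of $x^{(a)}$. It runs the
predictor on these symbols, starting from $W$, and obtains $\hat h_a$.
\end{proof}

\begin{proposition}\label{prop:lower}
For $0<\delta<\gamma$, all sufficiently large $S$, and all $n\ge1$,
\[
 \Risk^*(n,S)\ge\frac{\gamma-\delta}{S\log2}.
\]
\end{proposition}
\begin{proof}
All asymptotics are as $S\to\infty$ and are uniform in $n$. Put
\[
 u=\frac{S\log2}{\gamma-\delta/2},\qquad J=\lceil u\log u\rceil,\qquad
 L=\lceil u^{4/3}\rceil,\qquad w=u^{1/3}.
\]
Averaging a forecast over its seed cannot increase its risk, so the lower
bound in \eqref{eq:hjw} applies to $S$-bit predictors. If $n<J$, it gives
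risk at least $c_1/\sqrt J$, which exceeds $1/u$ for large $S$. Assume from
now on that $n\ge J$.

Draw independent weights $C_j\sim\pi_{j/u}$ for $j\le J$, and put
$K=w+\sum_jC_j$. Define a random gap law by
\[
 \mu(j)=\frac{C_j}K\quad(j\le J),\qquad
 \mu(j)=\frac w{KL}\quad(J<j\le J+L).
\]
Let $\Gamma=\E\sum_jjC_j$. By \eqref{eq:mean}, $\E K=O(u\log u)$ and
$\Gamma\ge e^{-2}\sum_{j\le u}j=\Omega(u^2)$. The mean $m$ of $\mu$
therefore satisfies
\begin{equation}
 \E[Km]\le\Gamma+w(J+L)=(1+o(1))\Gamma.                \label{eq:weight}
\end{equation}

Fix the seed, and generate $M$ and $\hat p$ from $\mu$ by
Lemma~\ref{lem:extract}, with $\eta=w/K$. The list $G_1,\ldots,G_{r-1}$
followed by a stop letter is a prefix-free encoding of length $r$ over
$J+1$ letters. Here $\E r=\E K/w=O(u^{2/3}\log u)$. Also
$\Ent(K)=O(\log u)$, since $K-w$ is a nonnegative integer with mean
$O(u\log u)$. Thus
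\[
 \Ent(M,K)\le S\log2+\log L+\E r\,\log(J+1)+\Ent(K)
 =(\gamma-\delta/2+o(1))u.
\]
On the other hand, \eqref{eq:integral} gives
$\sum_{j\le J}g(j/u)\ge u\int_{1/u}^{J/u}g=(\gamma-o(1))u$. For large $S$
we conclude that
\begin{equation}
 \Ent(M,K)\le\sum_{j\le J}g(j/u).                      \label{eq:budget}
\end{equation}

Put $y_j=K\hat p(j)$, which is a function of $(M,K)$, and let
$\ell(c,y)=c\log(c/y)-c+y\ge0$. Then
\begin{equation}
 K\,\KL(p^{[1,J+1)}\|\hat p)
 =\sum_{j\le J}\ell(C_j,y_j)+\ell(w,K\hat p(*))
 \ge\sum_{j\le J}\ell(C_j,y_j).                        \label{eq:poisson}
\end{equation}
By \eqref{eq:g}, for every integer $c\ge0$,
\[
 -\log\frac{e^{-y}y^c}{c!}=\ell(c,y)-\log\pi_s(c)-g(s)-sc .
\]
The conditional entropy of $C=(C_j)_{j\le J}$ given $(M,K)$ is at most
its cross-entropy against independent Poisson laws with means $y_j$.
Hence
\[
 \Ent(C)-\Ent(M,K)\le\Ent(C\mid M,K)
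 \le\E\sum_j\ell(C_j,y_j)+\Ent(C)-\sum_jg(j/u)-\frac\Gamma u .
\]
Since $\Ent(C)$ is finite, \eqref{eq:budget} yields
$\E\sum_j\ell(C_j,y_j)\ge\Gamma/u$. Lemma~\ref{lem:extract} and
\eqref{eq:poisson} now give
\[
 \E\bigl[Km\,\Risk_n(P,q)\bigr]\ge(1-J/L)\,\Gamma/u .
\]
This holds for every seed, and so also after averaging over the seed. By
\eqref{eq:weight}, the worst-case risk is at least $(1-o(1))/u$, which
proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (c) follows from Propositions~\ref{prop:bits} and~\ref{prop:rule}.

The lower bound in (b) is Proposition~\ref{prop:lower}. For the upper
bound choose $\eps$ with
$(1+7\eps)(\gamma+C_0\eps\log2)\le\gamma+\delta$, and set
$\theta=(\gamma/\log2+C_0\eps)/S$. For large $S$,
Proposition~\ref{prop:bits} shows that $\mathcal A_{\eps,\theta}$ fits in
$S$ bits and has the stated running time.
Proposition~\ref{prop:automaton} gives its risk.

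For (a), apply (b) with $\delta=\gamma/2$, together with the lower bound in
\eqref{eq:hjw}. For the finitely many $S<S_\delta$, the constant forecast
$1/2$ has risk at most $\log2=O(1/S)$. The lower bound extends to these
$S$ because $\Risk^*(n,S)$ is nonincreasing in $S$.
\end{proof}

\section{Prior work and scope}
\subsection{Renewal prediction}
The closest results are those of Han--Jiang--Wu \cite{hjw24} and Chen--Ma
\cite{cm26}. Both average the conditionals of a universal code over all
suffixes of the data, as Han--Jana--Wu \cite{hjana23} did for Markov
chains. Our predictors compute no such average. The comparison with
suffixes in \eqref{eq:average} borrows that idea for the analysis only.
Using an empirical hazard was suggested in \cite[Section 1.1]{hjw24}, where
its analysis for arbitrary $\mu$ was left open.
Proposition~\ref{prop:rule} carries this out for the smoothing
\eqref{eq:rule}.

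The renewal types behind the redundancy bound of Csisz\'ar and Shields
\cite{cs96} form a sufficient statistic with $e^{O(\sqrt n)}$ values. So
sufficiency alone shows that a state of $O(\sqrt n)$ bits is enough if
computation and scratch space are free. It gives neither a lower bound on
memory nor a predictor for smaller budgets. Marzen and Crutchfield
\cite{mc15} study the predictive states of a renewal process whose law is
known. In our problem the memory is spent on the unknown law.

\subsection{The constant $\pi^2/6-1$}
Flajolet and Szpankowski \cite{fs02} proved that the worst-case pointwise
redundancy of renewal sources is $2\sqrt{\gamma n}+O(\log n)$ nats. The
constant $\gamma$ and its derivation from the tree function come from
their work. The two results fit together, since
\[
 \min_{S>0}\Bigl\{S\log2+\frac{n\gamma}{S\log2}\Bigr\}=2\sqrt{\gamma n}
\]
is the cost of describing a table and then predicting $n$ symbols with it.
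Their theorem does not imply ours. It provides no small machine that learns
a table, and it does not constrain a time-varying predictor that is judged
on a single forecast.

Covering distributions in divergence is studied by Tang \cite{tang22}, and
coordinatewise quantization by Adler--Tang--Polyanskiy \cite{atp22}.
Lemma~\ref{lem:quantizer} is an auxiliary result of this kind, and we make
no priority claim for it. Its proof is Shannon's random-coding argument.
Constructing moment functions from the L\'evy--Khintchine formula is
standard; see Berg \cite{berg05}. The law $\nu$ represents $\pi_s$ as a
Poisson mixture, in the spirit of the mixture representations of
normalized maximum likelihood in \cite{brw14}. The entropy step in
Proposition~\ref{prop:lower} is the usual Shannon lower bound of
rate--distortion theory. The steps specific to streaming renewal
prediction are the automaton of Section~\ref{sec:automaton} and
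Lemmas~\ref{lem:counts}, \ref{lem:frozen}, and~\ref{lem:extract}.

\subsection{Inference with limited memory}
The survey \cite{bos24} describes the finite-state model, including the
distinction between time-varying and time-invariant machines.
Finite-memory universal coding and prediction of binary sequences are
studied in \cite{rf00,mf04}. Limits on the size of a stored estimate are
treated for Sobolev ellipsoids by Zhu and Lafferty \cite{zl18}, who also
quantize block by block, and for independent and Markov sources in
\cite{fb26}. Such limits can differ from limits on working memory:
Wu--Wang--Deng \cite{wwd26} separate the two by a logarithmic factor for
Gaussian mean estimation at the optimal sample size. In our construction,
quantizing one group of blocks at a time keeps the working space to an
arbitrarily small fraction of the stored table.

Theorem~\ref{thm:main} gives the leading constant when $S\to\infty$ and
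$S=o(\sqrt n)$. For $S$ of order $\sqrt n$ or larger it gives only the
order, and the constant $\sqrt{24/5}$ in part (c) is not claimed to be
optimal. The constants that depend on $\delta$ are large, and the
codebooks come from an existence argument, although their size does not
depend on $S$ or $n$. The hazard rule has neither drawback. All time
bounds are amortized. The proofs use independent gaps, the equilibrium
delay, and exact observation of the renewals.

\end{document}
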